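# Goodness-of-Fit Testing of Poisson Regression Functions with Errors in Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurately a proposed regression function can be checked when the covariate is measured with error and the true regression function is only known to be bounded. The responses are Poisson, the design density is unknown but bounded above and below on a compact interval, and the error has a known distribution, ordinary smooth of order $d$. For a null function in the Besov space $B_{s\infty\infty}$, $s\ne d$, we construct tests whose separation rate in $L_{2k}$ is
$$n^{-(1-\rho^k)/(4k)},\qquad \rho=\frac{(d-s)_+}{d+s},$$
and we give the corresponding rate in every $L_r$, $1\le r<\infty$. Under a further condition on the error, satisfied by gamma and double exponential distributions, these rates cannot be improved for a Weierstrass null function. They are therefore the exact minimax rates. The tests are built from Abel–Gontcharov polynomials, whose nodes are approximations of the null function at several resolutions. We also obtain $L_2$ confidence balls whose coverage requires no smoothness.

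## 1. Introduction

Suppose that a response $U$ has regression function $\mu(x)=E(U\mid X=x)$, and that the covariate $X$, with density $f$, is recorded only as $Y=X+W$. The error $W$ is independent of $(X,U)$, and its characteristic function is known and decays like $|t|^{-d}$. The data are $n$ independent copies of $(Y,U)$.

Fan and Truong (1993) found that $n^{-s/(2s+2d+1)}$ is the optimal rate for estimating a regression function of smoothness $s$. Kim and Koo (1999) obtained this rate with wavelets when $f$ and $\mu f$ lie in a ball of $B_{spq}$, $s>1/2$, $p\ge2$. Their result uses the conditional law of $U$ only through a bound on its variance, and their Remark 3.1 names the Poisson law as an example.

That example suggests a question. A Poisson count carries information on every power of its mean, so features of $\mu$ too fine to be deconvolved still leave a trace in the data. *Given a curve $\mu_0$, how small a distance between $\mu$ and $\mu_0$ can be detected, if no smoothness is assumed of either $\mu$ or $f$?*

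Tests for regression models with errors in variables are studied by Stefanski and Carroll (1991), Hall and Ma (2007) and Otsu and Taylor (2021). The closest minimax results that we know are of two kinds. In density deconvolution, Butucea (2007) shows that the $L_2$ testing rate against alternatives of smoothness $s$ is $n^{-2s/(4s+4d+1)}$. In normal regression with known variance and no measurement error, Li (1989) and Baraud (2004) show that an $L_2$ distance of order $n^{-1/4}$ can be detected without any smoothness.

The basic idea is the classical one that heterogeneity produces overdispersion; see Cox (1983). For Poisson responses and any bounded function $g$,
$$E\{U(U-1)-2Ug(X)+g(X)^2\}=\int(\mu-g)^2f .$$
The left side can be estimated by deconvolution, at a cost governed by the smoothness of $g$ alone. Taking for $g$ a smoothed version of $\mu_0$ gives an optimal test in $L_2$. In $L_{2k}$ we replace the square by a polynomial which follows $\mu_0$ at $k$ resolutions at once.

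For $s<d$ the resulting exponent contains a geometric sequence in $k$. With double exponential errors ($d=2$) and $s=1$, for instance, the minimax rates in $L_2$, $L_4$ and $L_6$ are
$$n^{-1/6},\qquad n^{-1/9},\qquad n^{-13/162}.$$
For every $s<d$ the $L_2$ rate is $n^{-s/(2s+2d)}$. This is faster than the usual deconvolution testing rate $n^{-2s/(4s+4d+1)}$, although it holds against all bounded alternatives. In contrast, we show that the Poisson assumption does not improve the rate of estimation.

Section 2 collects the facts needed about Besov spaces and Abel–Gontcharov polynomials. Section 3 constructs the tests and states the results, which are proved in Section 4.

## 2. Besov spaces and Abel–Gontcharov polynomials

Let $I=[0,1]$ and let $\|\cdot\|_r$ be the norm of $L_r(I)$. Write
$$\hat h(t)=\int e^{-\mathrm{i}tx}h(x)\,dx,\qquad \|h\|_{(a)}^2=\int(1+|t|)^{2a}|\hat h(t)|^2dt,\qquad \Phi_W(t)=Ee^{\mathrm{i}tW}.$$
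Throughout, $d>0$ and $D=\lceil d\rceil$. The letters $c,C,C'$ stand for positive constants that do not depend on $n$ and may change from line to line. We fix a compactly supported $C^\infty$ function $\eta$ equal to 1 on $I$.

### 2.1. Besov spaces

Choose $\varphi$ so that $\hat\varphi$ is even and $C^\infty$, takes values in $[0,1]$, equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let $S_\lambda$ be convolution with $\lambda\varphi(\lambda\,\cdot)$. We say that $g\in B_{sp\infty}(L)$ if
$$\|g\|_{L_p(\mathbb R)}+\sup_{\lambda\ge1}\lambda^s\|g-S_\lambda g\|_{L_p(\mathbb R)}\le L .$$
This is one of the usual equivalent Besov norms. The space $B_{sp\infty}$ contains $B_{spq}$ for every $q$, and it embeds in $L_\infty$ when $s>1/p$; see Triebel (1983). A function on $I$ belongs to the ball if it has an extension that does, and we then identify it with such an extension.

We use two standard facts.

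(B1). If $2\le p\le\infty$, $\lambda\ge1$, and $g$ has spectrum in $[-\lambda,\lambda]$, then $\|\eta g\|_{(d)}\le C\lambda^d\|g\|_{L_p(\mathbb R)}$.

(B2). If $\lambda_0\geq 1$ and $\sup|g^{(l)}|\le\lambda_0^{l-s}$ for $l=0$ and $l=\lceil s\rceil$, then $g\in B_{s\infty\infty}(C)$.

Bernstein's inequality gives (B1) with $0$ and $D$ in place of $d$, and interpolation gives the rest. Fact (B2) follows from $\sup|g-S_\lambda g|\le C\lambda^{-l}\sup|g^{(l)}|$.

For an integer $B$ with $B^s\ge5$, consider the Weierstrass function
$$\mu_B(x)=1+\sum_{l\ge1}B^{-ls}\cos(B^lx). \tag{2.1}$$
It takes values in $[3/4,5/4]$ and belongs to $B_{s\infty\infty}(L_0)$, where $L_0=\frac54(1+2^s)$.

### 2.2. Abel–Gontcharov polynomials

For $z=(z_1,\dots,z_k)\in\mathbb R^k$, put $G_{k+1}\equiv1$ and
$$G_i(y)=\int_{z_i}^y(y-v)G_{i+1}(v)\,dv,\qquad i=k,\dots,1 .$$
Then $G(y;z)=G_1(y)$ is, up to a constant factor, the polynomial of Gontcharoff (1930) with nodes $z_1,z_1,\dots,z_k,z_k$. It has total degree $2k$ in $(y,z)$. Note that $G_i$ involves only $z_i,\dots,z_k$.

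**Lemma 2.1.**

(i) $G(y;z)\ge c\,(y-z_1)^{2k}$, where $c$ depends only on $k$.

(ii) Let $0<b_i\le\dots\le b_k$. If $|y-y_0|\le Lb_i$ and $|z_l-y_0|\le Lb_l$ for $l\ge i$, then $0\le G_i(y)\le C(b_i\cdots b_k)^2$.

(iii) If $z_1=\dots=z_i$, then
$$G(y;z)=\int_{z_1}^y\frac{(y-v)^{2i-1}}{(2i-1)!}\,G_{i+1}(v)\,dv .$$

*Proof.* We have
$$G_i(y)=(y-z_i)^2\int_0^1(1-t)\,G_{i+1}\big(z_i+t(y-z_i)\big)\,dt .$$
Downward induction gives $G_i\ge0$ and (ii). For $i=1$, the function $t\mapsto G_2(z_1+t(y-z_1))$ is a nonnegative polynomial in which $t^{2k-2}$ has coefficient $(y-z_1)^{2k-2}/(2k-2)!$. Since $\int_0^1(1-t)|P(t)|\,dt$ is a norm on polynomials of degree at most $2k-2$, it dominates a constant multiple of that coefficient. This proves (i). Part (iii) is Cauchy's formula for repeated integration. ∎

## 3. Polynomial deconvolution tests

### 3.1. Notations

Fix known constants $M\ge2$, $M_1\ge1$ and $M_2>0$. We assume the following.

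(A1). Given $X=x$, $U$ is Poisson with mean $\mu(x)$. Here $\mu$ belongs to the class $\mathcal M$ of all measurable functions from $I$ to $[0,M]$.

(A2). The density $f$ belongs to the class $\mathcal F$ of densities on $I$ with $M_1^{-1}\le f\le M_1$.

(A3). $|\Phi_W(t)|\ge M_2(1+|t|)^{-d}$ for all $t$.

Let $P_{\mu,f}$ be the law of $(Y,U)$. For $1\le r<\infty$ and $\mathcal F'\subset\mathcal F$, the minimax risk of testing $\mu=\mu_0$ is
$$\mathcal R_n(\mu_0,\delta,\mathcal F')=\inf_\phi\Big\{\sup_{f\in\mathcal F'}E_{\mu_0,f}\,\phi+\sup_{f\in\mathcal F'}\ \sup_{\mu\in\mathcal M,\ \|\mu-\mu_0\|_r\ge\delta}E_{\mu,f}(1-\phi)\Big\},$$
where $\phi$ ranges over all tests based on $(Y_m,U_m)$, $1\le m\le n$.

Put $\rho=(d-s)_+/(d+s)$. With $k=\lceil r/2\rceil$ and $0^0=1$, define
$$\kappa(r)=\frac{2(1-\rho^{k-1})+(r-2k+2)(1-\rho)\rho^{k-1}}{4r}. \tag{3.1}$$
Thus $\kappa(2k)=(1-\rho^k)/(4k)$, the function $r\kappa(r)$ is linear between consecutive even integers, and $\kappa(r)=\kappa(2)$ for $r\le2$. If $s\ge d$, then $\kappa(r)=1/(2\max(r,2))$.

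### 3.2. Estimator of a polynomial functional

For a real, compactly supported $C^\infty$ function $h$, let
$$(Kh)(y)=\frac1{2\pi}\int e^{\mathrm{i}ty}\frac{\hat h(t)}{\Phi_W(t)}\,dt .$$
This is the deconvolution transform that Kim and Koo (1999) apply to scaling functions. It satisfies $E(Kh)(x+W)=h(x)$.

Let $H(x,y)=\sum_jh_j(x)y^j$ be a polynomial in $y$ with $C^\infty$ coefficients. With $(U)_j=U(U-1)\cdots(U-j+1)$, define
$$T[H]=\frac1n\sum_{m=1}^n\sum_j(U_m)_j\,\{K(\eta h_j)\}(Y_m),\qquad N[H]=\sum_j\|\eta h_j\|_{(d)} .$$
By (A1), $E\{(U)_j\mid X,W\}=\mu(X)^j$ and $E\{(U)_j^2\mid X,W\}\le C$. By (A2), the density of $Y$ is at most $M_1$. Parseval's identity and (A3) therefore give
$$E\,T[H]=\int_IH(x,\mu(x))f(x)\,dx,\qquad \operatorname{Var}T[H]\le \frac{C_0^2\,N[H]^2}{n}. \tag{3.2}$$
The constant $C_0$ depends only on $M,M_1,M_2$ and the degree of $H$.

### 3.3. Test statistics

Let $\mu_0\in\mathcal M\cap B_{s\infty\infty}(L)$. If $s<d$, let $\lambda_i$ be the least power of 2 with
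$$\lambda_i\ge n^{\rho^{i-1}/(2s+2d)},\qquad i\ge1. \tag{3.3}$$
If $s\ge d$, let every $\lambda_i$ be the least power of 2 that is at least $n^{1/s}$. For $k\ge1$ set
$$H_k(x,y)=G\big(y;\,S_{\lambda_1}\mu_0(x),\dots,S_{\lambda_k}\mu_0(x)\big),\qquad V_k=n^{-(1-\rho^k)/2},$$
except that $V_k=n^{-1/2}\log n$ when $s=d$.

For the $L_r$ problem take $k=\lceil r/2\rceil$ and a large constant $C_*$. The test rejects $\mu_0$ if $T[H_k]>C_*V_k$, or if $k\ge2$ and $T[H_{k-1}]>C_*V_{k-1}$.

### 3.4. Asymptotic properties

The lower bounds need one more condition.

(A4). $|\Phi_W(t)|\le M_3(1+|t|)^{-d}$ for all $t$. Outside some compact interval, the law of $W$ has a $C^D$ density $f_W$ with $|f_W^{(j)}|\le M_3f_W$ for $1\le j\le D$.

**Remark 3.1.** Conditions (A3) and (A4) hold for the gamma distribution of shape $d$, and for the double exponential distribution with $d=2$.

**Remark 3.2.** The results also hold for normal responses with known constant variance. Hermite polynomials replace $(U)_j$, and in Section 4 sums over $u$ become integrals. A bound on the variance alone is not enough. For Bernoulli responses the likelihood is affine in $\mu$, and the construction in Lemma 4.2 gives alternatives at a fixed distance from $\mu_0=1/2$ whose laws are arbitrarily close to the null law.

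**Theorem 1.** *Assume (A1)–(A3). Let $1\le r<\infty$, $s>0$, $s\ne d$, $L>0$ and $0<\alpha<1$. There is a constant $C$ such that, for all $n\ge2$ and all $\mu_0\in\mathcal M\cap B_{s\infty\infty}(L)$,*
$$\mathcal R_n\big(\mu_0,\,Cn^{-\kappa(r)},\,\mathcal F\big)\le\alpha .$$
*For $s=d$ the same holds with the distance multiplied by $(\log n)^{1/2}$.*

The next theorem shows that one fixed null function is least favourable at all large sample sizes, and that knowing the design does not help.

**Theorem 2.** *Assume (A1), (A2) and (A4). Let $1\le r<\infty$, $s>0$ and $0<\alpha<1$, and let the integer $B$ in (2.1) be sufficiently large in terms of $s,d,r$. There is $c>0$ such that, for all large $n$ and every $f\in\mathcal F$,*
$$\mathcal R_n\big(\mu_B,\,cn^{-\kappa(r)},\,\{f\}\big)\ge\alpha .$$
*If $s<d$, $r\le2$ and $f$ is uniform, this remains true when the alternatives are restricted to $B_{s\infty\infty}(L)$, for any fixed $L>L_0$.*

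Hence, under (A1)–(A4), for $s\ne d$ and $L\ge L_0$, the exact separation rate for the worst null function in $\mathcal M\cap B_{s\infty\infty}(L)$ is $n^{-\kappa(r)}$. At $s=d$ a logarithmic gap remains.

The same statistics can be used to check a fitted curve, by the sample splitting method of Robins and van der Vaart (2006).

**Theorem 3.** *Assume (A1)–(A3), let $0<\alpha<1$, and let $\hat\mu\in L_2(I)$ be any estimator computed from an independent sample. There is a data-driven radius $R_n$ such that*
$$P(\|\hat\mu-\mu\|_2\le R_n)\ge1-\alpha\qquad\text{for all } n,\ \mu\in\mathcal M,\ f\in\mathcal F .$$
*The radius involves no smoothness parameter. If $\mu\in\mathcal M\cap B_{sp\infty}(L)$ with $p\ge2$, $s>1/p$ and $s\ne d$, then*
$$E(R_n^2\mid\hat\mu)\le C\big(\|\hat\mu-\mu\|_2^2+n^{-2\kappa(2)}\big).$$

We have $\kappa(2)\ge s/(2s+2d+1)$ exactly when $s\le d+1/2$. In that range the additional term in Theorem 3 is no larger than the usual estimation error. The last result shows that this error is unavoidable in the Poisson model too.

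**Theorem 4.** *Assume (A1) and (A4), let $f$ be uniform, and let $s>0$ and $L>1$. Then*
$$\inf_{\hat\mu}\ \sup_{\mu\in\mathcal M\cap B_{s\infty\infty}(L)}E\|\hat\mu-\mu\|_2^2\ge c\,n^{-2s/(2s+2d+1)} .$$

## 4. Proofs

### 4.1. Proof of Theorem 1

Fix any $k\ge1$ and put $b_i=\lambda_i^{-s}$, so that $b_1\le\dots\le b_k$. When $s<d$ we have $b_i^2\asymp n^{-(\rho^{i-1}-\rho^i)/2}$. Thus in all cases
$$b_1^{2k}\le(b_1\cdots b_k)^2\le CV_k. \tag{4.1}$$

We bound $N[H_k]$ by raising the resolution one dyadic step at a time. For $\lambda=1,2,4,\dots,\lambda_1$, let $z^\lambda(x)$ be the vector with entries $S_{\min(\lambda,\lambda_l)}\mu_0(x)$, $1\le l\le k$. Given $\lambda<\lambda_1$, let $i\le k$ be the largest index with $\lambda_i>\lambda$. In passing from $z^\lambda$ to $z^{2\lambda}$, the first $i$ entries move together from $S_\lambda\mu_0$ to $S_{2\lambda}\mu_0$, and the others stay fixed. By Lemma 2.1(iii),
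$$G(y;z^{2\lambda})-G(y;z^\lambda)=-\int_{S_\lambda\mu_0}^{S_{2\lambda}\mu_0}\frac{(y-v)^{2i-1}}{(2i-1)!}\,G_{i+1}(v)\,dv. \tag{4.2}$$
In this integral $|v-\mu_0(x)|\le L\lambda^{-s}$, which is at most $Lb_{i+1}$ if $i<k$. By Lemma 2.1(ii), each coefficient of (4.2), as a polynomial in $y$, is bounded on $\mathbb R$ by $C\lambda^{-s}(b_{i+1}\cdots b_k)^2$.

Each coefficient is also a polynomial of degree at most $2k$ in functions with spectrum in $[-2\lambda,2\lambda]$. Its own spectrum therefore lies in $[-4k\lambda,4k\lambda]$. Applying (B1) to these increments and to the initial term $G(y;z^1)$ gives
$$N[H_k]\le C+C\sum_{i=1}^k(b_{i+1}\cdots b_k)^2\sum_{1\le 2^l<\lambda_i}2^{l(d-s)} .$$

The right side is bounded if $s>d$, and it is $O(\log n)$ if $s=d$. If $s<d$, the inner sum is at most $C\lambda_i^{d-s}$. Moreover $\lambda_{i+1}\asymp\lambda_i^\rho$ implies $\lambda_i^{d-s}b_{i+1}^2\asymp\lambda_{i+1}^{d-s}$. Every term of the outer sum is then at most $C\lambda_k^{d-s}\le C'n^{\rho^k/2}$. In all cases, (3.2) yields
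$$\operatorname{Var}T[H_k]\le CV_k^2\qquad\text{for all }\mu\in\mathcal M,\ f\in\mathcal F. \tag{4.3}$$

If $\mu=\mu_0$, then Lemma 2.1(ii) and (4.1) give $E\,T[H_k]\le CV_k$. For arbitrary $\mu$, Lemma 2.1(i), (A2) and (4.1) give
$$E\,T[H_k]\ge c\|\mu-S_{\lambda_1}\mu_0\|_{2k}^{2k}\ge c\,2^{1-2k}\|\mu-\mu_0\|_{2k}^{2k}-CV_k .$$
Take $C_*$ large and then $C'$ large. By (4.3) and Chebyshev's inequality, the event $T[H_k]>C_*V_k$ has probability at most $\alpha/4$ under $\mu_0$. It has probability at least $1-\alpha/2$ whenever $\|\mu-\mu_0\|_{2k}^{2k}\ge C'V_k$.

This proves the theorem for $r\le2$, because $\|\cdot\|_r\le\|\cdot\|_2$. For $r>2$, let $k=\lceil r/2\rceil$ and $a=r/2-k+1$. Hölder's inequality gives
$$\|g\|_r^r\le\big(\|g\|_{2k-2}^{2k-2}\big)^{1-a}\big(\|g\|_{2k}^{2k}\big)^a .$$
Hence one of the two statistics detects $\mu$ whenever $\|\mu-\mu_0\|_r^r\ge C'V_{k-1}^{1-a}V_k^a$. The product $V_{k-1}^{1-a}V_k^a$ equals $n^{-r\kappa(r)}$, with an additional factor $\log n$ if $s=d$. ∎

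### 4.2. Reduction of the lower bound

Let $I_0=[1/3,2/3]$, and fix a nonzero $C^\infty$ function $\xi$ supported in $I_0$ with $0\le\xi\le1$. Let $p_u(y)=e^{-y}y^u/u!$. For a fixed integer $N_0\ge2$, put
$$\underline p_u=\min_{[1/2,3/2]}p_u,\qquad \bar p_u=\max_{0\le j\le N_0}\ \max_{[1/2,3/2]}|p_u^{(j)}| .$$
Since $\underline p_u\ge c\,2^{-u}/u!$ and $\bar p_u\le C(1+u)^{N_0}(3/2)^u/u!$, we have
$$\sum_{u\ge0}\bar p_u^{\,2}/\underline p_u<\infty. \tag{4.4}$$

**Lemma 4.1.** Assume (A4) and let $f\in\mathcal F$. If $\mu$ and $\mu_0$ take values in $[1/2,3/2]$ and agree outside $I_0$, then
$$\chi^2(P_{\mu,f},P_{\mu_0,f})\le C\sum_u\big\|f\{p_u(\mu)-p_u(\mu_0)\}\big\|_{(-d)}^2\big/\underline p_u .$$

*Proof.* Let $F$ be the law of $W$. The density of $P_{\mu_0,f}$ at $(y,u)$ is at least $M_1^{-1}\underline p_u\,(F*1_I)(y)$. It therefore suffices to show that, for $g\in L_2$ supported in $I_0$,
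$$\int\frac{(F*g)^2}{F*1_I}\le C\|g\|_{(-d)}^2, \tag{4.5}$$
where $0/0=0$.

Take a smooth partition of unity $\zeta_l(w)=\zeta(w-l/6)$, $l\in\mathbb Z$, with $\zeta\ge0$ supported in $[-1/6,1/6]$. Let $F_l=\zeta_lF$ have mass $\beta_l$, and discard the indices with $\beta_l=0$. On the support of $F_l*g$ we have $F_l*1_I=\beta_l$. By the Cauchy–Schwarz inequality, the left side of (4.5) is at most
$$\sum_l\beta_l^{-1}\int(F_l*g)^2=\frac1{2\pi}\int|\hat g(t)|^2\sum_l\frac{|\hat F_l(t)|^2}{\beta_l}\,dt .$$
Each $\hat F_l$ is the convolution of $\hat F$ with a Schwartz function, so it is $O((1+|t|)^{-d})$. For all but finitely many $l$, the bound $|f_W'|\le M_3f_W$ makes the values of $f_W$ on the support of $\zeta_l$ comparable to one another. For these $l$, integrating by parts $D$ times gives $|\hat F_l(t)|\le C\beta_l(1+|t|)^{-D}$. Since $\sum\beta_l=1$, (4.5) follows. ∎

By a *jump system* we mean a finite list of pairs $(q,\pi)$, where $q\in[-1/4,1/4]$ is a constant and $\pi$ is a nonnegative continuous function. It describes moving the mean from $\mu_0(x)$ to $\mu_0(x)+q$ with probability proportional to $\pi(x)$. The next lemma imitates such a randomized mean by an ordinary function, using rapid oscillation as in Young (1969).

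**Lemma 4.2.** Assume (A4), and let $f\in\mathcal F$ and $3/4\le\mu_0\le5/4$. Suppose that a jump system satisfies $\sum\pi\le C$ and
$$\Big\|\xi\sum_{(q,\pi)}\pi\,\{p_u(\mu_0+q)-p_u(\mu_0)\}\Big\|_{(-d)}\le C\bar p_un^{-1/2}\qquad\text{for all }u. \tag{4.6}$$
Put $\delta^r=\sum|q|^r\int\xi\pi$. Then for every $\alpha<1$ there is $c>0$, independent of $n$ and $f$, such that $\mathcal R_n(\mu_0,c\delta,\{f\})\ge\alpha$.

*Proof.* Let $\varepsilon>0$ be small. For each $x\in I$, place consecutive intervals of lengths $\varepsilon\xi(x)\pi(x)/f(x)$ in $[0,1)$, one for each pair. For an integer $\nu$, set $\mu^{[\nu]}(x)=\mu_0(x)+q$ if the fractional part of $\nu x$ lies in the interval of $(q,\pi)$. Otherwise set $\mu^{[\nu]}(x)=\mu_0(x)$.

For measurable $a:I\to[0,1]$, the indicator of $\{x:\operatorname{frac}(\nu x)<a(x)\}$ converges weakly to $a$ in $L_2(I)$ as $\nu\to\infty$. For constant $a$ this is Fejér's lemma on periodic functions, and the general case follows by enclosing $a$ between simple functions. Consequently
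$$\|\mu^{[\nu]}-\mu_0\|_r^r\to\varepsilon\sum|q|^r\int_I\xi\pi/f\ \ge\ \varepsilon\delta^r/M_1 .$$
Likewise $f\{p_u(\mu^{[\nu]})-p_u(\mu_0)\}$ converges weakly to $\varepsilon$ times the function in (4.6). These functions are supported in $I_0$ and $d>0$, so by Rellich's theorem they converge in the norm $\|\cdot\|_{(-d)}$.

They are also bounded by $2M_1\bar p_u$. Lemma 4.1, (4.4) and dominated convergence thus give $\chi^2(P_{\mu^{[\nu]},f},P_{\mu_0,f})\le C\varepsilon^2/n$ for large $\nu$. The two error probabilities of any test between these laws then sum to at least $1-\frac12(e^{C\varepsilon^2}-1)^{1/2}$. This exceeds $\alpha$ when $\varepsilon$ is small. ∎

### 4.3. Proof of Theorem 2

Take $\mu_0=\mu_B$. Suppose first that $s\ge d$. For $r\le2$ use the two pairs $(\pm n^{-1/4},1)$, and for $r>2$ use the single pair $(1/4,n^{-1/2})$. Taylor's formula gives (4.6), and Lemma 4.2 gives the result.

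From now on $s<d$, so that $0<\rho<1$. Let $k=\lceil r/2\rceil$. We shall introduce one jump and then cancel its effect by means of $k$ frequencies of $\mu_B$. Fix an integer $Q\ge2k$ such that
$$(Q+1)\,s\rho^k/(2s+2d)\ge1. \tag{4.7}$$
The following lemma describes what a single frequency can do.

**Lemma 4.3.** Let $1\le i\le k$, $2i-1\le j\le Q$ and $\sigma=\pm1$. There is a finite list $\mathcal Q_{ij}^\sigma$ of pairs $(q,\tau)$, with $|q|\le1$ and $\tau$ a nonnegative trigonometric polynomial, such that
$$\sum_{(q,\tau)\in\mathcal Q_{ij}^\sigma}\int_0^{2\pi}\tau(\theta)\sum_{l=2i-1}^Q\frac{q^l}{l!}P^{(l)}(\cos\theta)\,d\theta=\sigma\int_0^{2\pi}P^{(j)}(\cos\theta)\,d\theta$$
for all polynomials $P$ of degree at most $Q$.

*Proof.* Consider the finite-dimensional space of linear functionals of $P$ that vanish on polynomials of degree at most $2i-2$. The right side belongs to this space, and the possible left sides form a convex cone in it. We show that the cone is the whole space.

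Otherwise the cone lies in a closed half-space. There is then a polynomial $P$ of degree at least $2i-1$ on which every left side is nonnegative. Taking for $\tau$ the translates of Fejér kernels, we obtain
$$\sum_{l=2i-1}^Q\frac{q^l}{l!}P^{(l)}(y)\ge0\qquad\text{for all }q,y\in[-1,1].$$
Divide by $|q|^{2i-1}$ and let $q\to0$ from each side. Since $2i-1$ is odd, $P^{(2i-1)}$ vanishes on $[-1,1]$. This is a contradiction. ∎

Let $Q'$ be the largest degree of the functions $\tau$ in all these lists. Both $Q$ and $Q'$ depend only on $s,d,r$. We require
$$B\ge2(Q+Q')+1,\qquad B^s\ge5. \tag{4.8}$$

For $1\le i\le k+1$, now let $\lambda_i$ be the least power of $B$ satisfying (3.3), and let $b_i=\lambda_i^{-s}$. For large $n$ we have $\lambda_1>\dots>\lambda_{k+1}\ge B$. Define $w_i=(b_1\cdots b_{i-1})^2/b_i^{2i-2}$, so that $w_1=1$ and $w_i\le1$. Direct calculation gives
$$w_ib_i^{\,l}=(b_{i-1}/b_i)^{2i-2-l}\,w_{i-1}b_{i-1}^{\,l}\qquad(i\ge2), \tag{4.9}$$
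$$w_ib_i^{2i-1}\lambda_i^{-d}=(b_1\cdots b_{i-1})^2\lambda_i^{-s-d}\le n^{-1/2}, \tag{4.10}$$
$$w_kb_k^{\,r}\asymp n^{-r\kappa(r)}. \tag{4.11}$$

Write $\mu_B=\mu_-+z$, where $z$ is the sum of the terms in (2.1) whose frequency exceeds $\lambda_{k+1}$. The amplitudes of these terms sum to at most $b_{k+1}$. Among them are $b_i\cos\theta_i$, $1\le i\le k$, where $\theta_i=\lambda_ix$.

For a jump system $\mathcal J$ and a polynomial $P$, put
$$\mathcal JP=\sum_{(q,\pi)\in\mathcal J}\pi\,\{P(z+q)-P(z)\}.$$
This expression is additive when lists are joined. Call a function *negligible* if it is an absolutely convergent series $\sum c_\omega e^{\mathrm{i}\omega x}$ in which
$$|\omega|\ge\lambda_k/2\ \text{ for every term},\qquad \sum|c_\omega||\omega|^{-d}\le Cn^{-1/2}.$$

**Lemma 4.4.** Let $1\le i\le k$ and $1\le j\le Q$. Let $A$ be a real trigonometric polynomial in $\theta_{i+1},\dots,\theta_k$, of degree at most $Q'$ in each variable, with $|A|\le C$ for all values of these variables. (For $i=k$, $A$ is a constant.) Then there is a jump system $\mathcal J$, with $|q|\le b_i$ and $\sum\pi\le C'$, such that
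$$\mathcal JP-A\,w_ib_i^{\,j}P^{(j)}(z)$$
is negligible for each of the monomials $P(y)=y,\dots,y^Q$.

*Proof.* We use induction on $i$. By (4.9) and the induction hypothesis, the following holds.

(∗) The conclusion is true for $1\le j\le2i-2$, even if $A$ also depends on $\theta_i$, with degree at most $Q'$.

For $i=1$ this assertion is empty. It remains to treat $j\ge2i-1$. By rescaling the functions $\pi$, we may assume that $|A|\le1$. Let $\mathcal J_0$ consist of the pairs
$$\Big(b_iq,\ \ w_i\,\frac{1+\sigma A}{2}\,\tau(\theta_i)\Big),\qquad\sigma=\pm1,\quad(q,\tau)\in\mathcal Q_{ij}^\sigma .$$
Taylor's formula gives
$$\mathcal J_0P=\sum_{l=1}^QA_l\,w_ib_i^{\,l}P^{(l)}(z),\qquad A_l=\sum_{\sigma}\frac{1+\sigma A}2\sum_{(q,\tau)\in\mathcal Q_{ij}^\sigma}\tau(\theta_i)\frac{q^l}{l!}.$$
Apply (∗) to $-A_l$ for each $l\le2i-2$, and join the resulting systems to $\mathcal J_0$. This cancels the terms with $l\le2i-2$, up to negligible functions. We must therefore show that
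$$R=w_i\Big\{\sum_{l=2i-1}^QA_l\,b_i^{\,l}P^{(l)}(z)-A\,b_i^{\,j}P^{(j)}(z)\Big\}$$
is negligible.

For the moment, regard all the angles $B^mx$ occurring in $z$ as independent variables. Then $R$ has an absolutely convergent Fourier series in these angles. Its coefficients have absolute sum at most $Cw_ib_i^{2i-1}$, and each angle occurs with an integer multiplier of modulus at most $Q+Q'$.

Hold all angles except $\theta_i$ fixed, and write $z=z'+b_i\cos\theta_i$. The polynomial $\tilde P(y)=P(z'+b_iy)$ satisfies $\tilde P^{(l)}(\cos\theta_i)=b_i^{\,l}P^{(l)}(z)$. Apply Lemma 4.3 to $\tilde P$. Since $A$ does not involve $\theta_i$ and $\sum_\sigma\sigma(1+\sigma A)/2=A$, we obtain $\int_0^{2\pi}R\,d\theta_i=0$. Hence $\theta_i$ has a nonzero multiplier in every term of the series.

Now return to functions of $x$. In a given term, let $B^m\ge\lambda_i$ be the highest frequency that has a nonzero multiplier. By (4.8), the frequency $\omega$ of that term satisfies
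$$|\omega|\ge B^m\Big(1-\frac{Q+Q'}{B-1}\Big)\ge\frac{\lambda_i}2. \tag{4.12}$$
Thus $\sum|c_\omega||\omega|^{-d}\le Cw_ib_i^{2i-1}\lambda_i^{-d}\le Cn^{-1/2}$, by (4.10). ∎

*Completion of the proof.* Start with the single pair $(b_k,w_k)$, which acts on $P$ as $\sum_{j=1}^Qw_kb_k^{\,j}P^{(j)}(z)/j!$. For each $j$, join to it the system given by Lemma 4.4 with $i=k$ and $A=-1/j!$. For the resulting system $\mathcal J$, all the functions $\mathcal J(y^j)$, $1\le j\le Q$, are negligible. Since every $\pi$ is nonnegative, (4.11) gives
$$\sum|q|^r\int\xi\pi\ \ge\ w_kb_k^{\,r}\int\xi\ \ge\ c\,n^{-r\kappa(r)}.$$

It remains to verify (4.6). Fix an integer $N_1\ge d/(1-\rho)$ and take $N_0=Q+N_1+1$. By (4.7), $b_{k+1}^{Q+1}\le n^{-1}$. Expanding $p_u$ about $\mu_-(x)$ therefore gives, uniformly in $x$,
$$\sum\pi\,\{p_u(\mu_B+q)-p_u(\mu_B)\}=\sum_{j=1}^Q\frac{p_u^{(j)}(\mu_-)}{j!}\,\mathcal J(y^j)+O(\bar p_u/n). \tag{4.13}$$

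Let $h=\xi\,p_u^{(j)}(\mu_-)$. The $l$th derivative of $\mu_-$ is bounded by $\lambda_{k+1}^l$ for $l\geq 1$. Hence $\|h\|_2\le C\bar p_u$ and $\|h^{(N_1)}\|_2\le C\bar p_u\lambda_{k+1}^{N_1}$. For $|\omega|\ge\lambda_k/2$, split the integral $\int(1+|t+\omega|)^{-2d}|\hat h(t)|^2dt$ at $|t|=|\omega|/2$. This gives
$$\|h\,e^{\mathrm{i}\omega\cdot}\|_{(-d)}\le C\bar p_u\big\{|\omega|^{-d}+(\lambda_{k+1}/|\omega|)^{N_1}\big\}\le C'\bar p_u|\omega|^{-d}, \tag{4.14}$$
because $\lambda_{k+1}\le B\lambda_k^\rho\le C|\omega|^\rho$. Summing (4.14) over the series for $\mathcal J(y^j)$ in (4.13) proves (4.6). Lemma 4.2 now yields the first assertion of the theorem.

For the second assertion we have $k=1$ and $f=1$. We shift the phase of one term of $\mu_B$:
$$\mu(x)=\mu_B(x)+b_1\{\cos(\lambda_1x+\varepsilon\xi(x))-\cos\lambda_1x\}.$$
By (B2), $\mu\in B_{s\infty\infty}(L_0+C\varepsilon)$. For small $\varepsilon$ and large $n$, $\mu$ takes values in $[1/2,3/2]$ and $\|\mu-\mu_B\|_r\ge\|\mu-\mu_B\|_1\ge c\varepsilon b_1$.

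Put $\tilde z=\mu-\mu_-$. Expanding in the angles as before, we find for $j\le Q$ that
$$\tilde z^{\,j}-z^j=\sum_\omega c_\omega e^{\mathrm{i}\omega x}\big(e^{\mathrm{i}\nu_\omega\varepsilon\xi(x)}-1\big).$$
Here $\nu_\omega$ is the multiplier of $\theta_1$, and only terms with $0<|\nu_\omega|\le Q$ occur. For these terms $\sum|c_\omega|\le Cb_1$, and $|\omega|\ge\lambda_1/2$ by (4.12).

The bound (4.14) holds, with an additional factor $\varepsilon$, for $h=(e^{\mathrm{i}\nu_\omega\varepsilon\xi}-1)\,p_u^{(j)}(\mu_-)$. Expanding $p_u$ as in (4.13) and using (4.10), we obtain
$$\|p_u(\mu)-p_u(\mu_B)\|_{(-d)}\le C\bar p_u(\varepsilon n^{-1/2}+n^{-1}).$$
Lemma 4.1 gives $\chi^2\le C\varepsilon^2/n$ for large $n$, and we conclude as in Lemma 4.2. ∎

### 4.4. Proof of Theorem 3

For $g\in C^\infty$, let $H_g(x,y)=(y-g(x))^2$ and $v(g)=N[H_g]/\sqrt n$. For $h\in L_2(I)$ define
$$\Delta(h)=\inf_g\big\{\|h-g\|_2+v(g)^{1/2}\big\}.$$
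Then $\Delta>0$ and $\Delta(\hat\mu)\le\Delta(\mu)+\|\hat\mu-\mu\|_2$. The infimum may be taken over polynomials with rational coefficients. We can therefore choose $g$, as a measurable function of $\hat\mu$, so that $\|\hat\mu-g\|_2+v(g)^{1/2}\le2\Delta(\hat\mu)$. Set
$$R_n=\|\hat\mu-g\|_2+\Big\{M_1\big(T[H_g]+C_0\alpha^{-1/2}v(g)\big)_+\Big\}^{1/2}.$$

Condition on $\hat\mu$. By (3.2), (A2) and Chebyshev's inequality, the second term is at least $\|\mu-g\|_2$ with probability at least $1-\alpha$. This proves the coverage statement. Also by (3.2),
$$E(R_n^2\mid\hat\mu)\le C\big\{\|\hat\mu-g\|_2^2+\|\mu-g\|_2^2+v(g)\big\}\le C'\big\{\|\hat\mu-\mu\|_2^2+\Delta(\mu)^2\big\}.$$

Now let $\mu\in B_{sp\infty}(L)$ with $p\ge2$ and $s>1/p$, so that the functions $S_\lambda\mu$ are uniformly bounded. For $j=1,2$, the difference $(S_{2\lambda}\mu)^j-(S_\lambda\mu)^j$ has spectrum in $[-4\lambda,4\lambda]$ and $L_p(\mathbb R)$ norm at most $C\lambda^{-s}$. Take $\lambda_1$ as in Section 3.3. Summing (B1) over dyadic $\lambda<\lambda_1$ gives $v(S_{\lambda_1}\mu)\le CV_1$. Since also $\|\mu-S_{\lambda_1}\mu\|_2^2\le CV_1$, we have $\Delta(\mu)^2\le CV_1=Cn^{-2\kappa(2)}$. ∎

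### 4.5. Proof of Theorem 4

We arrange identical bumps according to the partition of Prouhet (1851), so that overdispersion cannot distinguish the hypotheses. Divide $I_0$ into $J$ equal cells. Divide each cell into $2^D$ intervals of length $\ell=1/(3\cdot2^DJ)$, numbered $0,\dots,2^D-1$. Fix a nonzero $C^\infty$ function $\psi$ supported in $(0,1)$.

In each cell, place a translate of $\varepsilon\ell^s\psi(\cdot/\ell)$ either on every interval whose number has even binary digit sum, or on every interval whose number has odd binary digit sum. Adding the constant 1 gives $2^J$ functions. By (B2), they lie in $\mathcal M\cap B_{s\infty\infty}(L)$ and take values in $[1/2,3/2]$ when $\varepsilon$ is small.

Changing the choice in one cell changes $\mu$ by an amount $c\varepsilon^2\ell^{2s+1}$ in squared $L_2$ norm. It changes $p_u(\mu)$ by a function whose Fourier transform has modulus
$$|\hat g_u(t)|\prod_{a=0}^{D-1}\big|1-e^{-\mathrm{i}2^a\ell t}\big|,\qquad g_u=p_u\big(1+\varepsilon\ell^s\psi(\cdot/\ell)\big)-p_u(1).$$
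The product is at most $C\min(1,|\ell t|^D)\le C|\ell t|^d$, and $\|g_u\|_2\le C\varepsilon\bar p_u\ell^{s+1/2}$. By Lemma 4.1 and (4.4), neighbouring hypotheses have $\chi^2\le C\varepsilon^2\ell^{2s+2d+1}$.

Take $J=\lceil n^{1/(2s+2d+1)}\rceil$. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) then bounds the minimax risk below by a constant multiple of $J\ell^{2s+1}\asymp n^{-2s/(2s+2d+1)}$. ∎
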